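\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Graph}{Graph}

\begin{document}

\title{Integration of the Lagrange Process and Delta-Convex Selections of Minimal Points in Set-Valued Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lagrange process of a set-valued convex program describes the first-order variation of its minimal points with the right-hand side of the constraint. We ask whether this description can be integrated: can one choose a single optimal value for each right-hand side so that every directional derivative is a minimal point of the Lagrange process? For a finite-dimensional objective space and an arbitrary normed constraint space, we prove that such a selection passes through a given nondominated point if and only if that point is properly efficient. The selection can be defined on the whole Slater region and taken locally delta-convex, hence locally Lipschitz. The proof rests on a version of Ekeland's principle with delta-convex dependence on parameters. It also provides a selector of Pareto minimal points of compact convex sets which is Lipschitz for the Hausdorff distance. Lipschitz selections can fail to exist in every infinite-dimensional objective space.
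\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C31, 90C25, 54C65, 49J53.

\section{Introduction}
Under the Slater condition, the optimal value of a scalar convex program is a convex and locally Lipschitz function of the right-hand side, and the Lagrange multipliers give its directional derivatives. In a vector program, the optimal value is replaced by the set $M(z)$ of minimal points for the right-hand side $z$. This set is usually not convex and need not vary in a Lipschitz way. Its dependence on $z$ has been studied along two main lines.

The first one computes set-valued derivatives of $M$ at a point. For convex programs it goes back to Tanino \cite{Tanino} and Shi \cite{Shi}; see \cite{BaoCao} for recent second-order results. Garc\'ia-Casta\~no and Melguizo Padial expressed such a derivative in dual terms, by means of the Lagrange process $\LL_{y_0}$ introduced in \cite{GM1}. They proved in \cite[Theorem 5.8]{GM2} that the contingent derivative of $M$ satisfies
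\begin{equation}\label{eq:GM}
\Min DM(0,y_0)(h)=\Min \LL_{y_0}(-h)\quad\text{for every direction } h.
\end{equation}
Their hypotheses are the Slater condition, a domination property, a condition such as proper efficiency of $y_0$, and a compactness assumption which forces the objective space to be finite-dimensional.

The second line looks for Lipschitz or H\"older estimates. These are available for the epigraphical front, as in the linear case treated in \cite{CLMP}. For $M$ itself they are obtained under additional growth or containment conditions \cite{Bed}.

In this paper, we ask whether (\ref{eq:GM}) can be integrated. The formula offers, at each suitable optimal point, a set of velocities with which that point may follow a perturbation. We look for a single-valued map $\mu$ which actually moves in this way:
\begin{equation}\label{eq:question}
\mu(0)=y_0,\qquad \mu(z)\in M(z),\qquad \mu'(z;h)\in \Min\LL_{z,\mu(z)}(-h)
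\end{equation}
for all $z$ near $0$ and all $h$. Here $\LL_{z,y}$ is the Lagrange process at $y$ of the program with right-hand side $z$. When optimal points are not attained, we replace $M(z)$ by the set of nondominated points considered in \cite{GM2}. We show that, for a finite-dimensional objective space, (\ref{eq:question}) has a solution exactly when $y_0$ is properly efficient. In that case it has a solution whose coordinates are locally differences of Lipschitz convex functions. No smoothness, polyhedrality, growth, or domination condition is required. To our knowledge, even the existence of a locally Lipschitz selection of $M$ is new in this generality.

The usual selection methods do not give this result. A weighted sum with fixed weights may have no continuous selection of optimal points (Example \ref{ex:weights}). Scalarization along a fixed direction \cite{GW} is Lipschitz, but in general it reaches only weak minimal points. The Steiner point \cite[Chapter 9]{AF} is a Lipschitz selector of convex sets, but it lies in their relative interior. Finally, the parametric variational principles of Georgiev \cite{Geo1,Geo2} and of Deville and Proch\'azka \cite{DP}, which are the closest precedents of our main tool, work in Banach spaces but provide only continuous dependence. We begin with a functional version of the Steiner point, an idea used by Sellke \cite{Sellke} for chasing convex bodies. We then correct that point inside each coordinate hyperplane in turn. One of the corrections reaches an almost critical point, and the later ones leave it unchanged.

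The paper has the following structure. Section \ref{sec:prel} fixes the terminology. Section \ref{sec:ekeland} contains the parametric variational principle, Theorem \ref{th:ekeland}. In Section \ref{sec:sel} we formulate the program and construct selections (Theorem \ref{th:retraction}), including a Lipschitz selector of minimal points of compact convex sets (Corollary \ref{cor:selector}). In Section \ref{sec:sens} we solve (\ref{eq:question}) in Theorem \ref{th:main}, and we show in Theorem \ref{th:infinite} that finite dimension is necessary. Section \ref{sec:concl} gives conclusions and two open questions.

\section{Preliminaries and Notation}\label{sec:prel}
Let $Y\neq\{0\}$ be a normed space with dual $Y^*$ and closed unit ball $B_Y$. We write $\cl$, $\inte$, and $\cone$ for closure, interior, and cone hull. Throughout, $Y$ is ordered by a closed, pointed, convex cone $Y_+$ with non-empty interior. We fix $e\in Y$ such that $e+B_Y\subset Y_+$, and we define the set of weights
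\[
\Theta:=\{f\in Y^*: f(e)=1,\ f(y)>0\ \ \forall y\in Y_+\setminus\{0\}\}.
\]
Every weight has norm at most one. If $\dim Y<\infty$, then $\Theta$ is a non-empty relatively open subset of the hyperplane $\{f: f(e)=1\}$, and its closure consists of all the functionals in that hyperplane which are non-negative on $Y_+$.

A point $y$ is nondominated by a set $A\subset Y$ if $A\cap(y-Y_+)\subset\{y\}$. The points of $A$ with this property form the set $\Min(A)$ of minimal points. The points of $A$ at which some weight attains its minimum over $A$ form the set $\Pos(A)\subset\Min(A)$ of (positive) properly efficient points. If $\dim Y<\infty$ and $A$ is closed and convex, then $\Pos(A)$ is dense in $\Min(A)$ by a theorem of Hartley \cite{Hartley}.

We will use two standard facts \cite[Chapter 2]{Zal}. A convex function from an open convex subset of a normed space into $[-\infty,+\infty)$ is finite everywhere if it is finite at one point. If it is also locally bounded above, then it is locally Lipschitz.

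Let $E$ be a finite-dimensional normed space and $g:E\to\R$ a convex function. The slope of $g$ at $x$ is $|\partial g|(x):=\min\{\|\zeta\|:\zeta\in\partial g(x)\}$. By the sum rule for subdifferentials,
\begin{equation}\label{eq:slope}
|\partial g|(x)\le s\iff g(x)\le g(x')+s\|x'-x\|,\ \ \forall x'\in E.
\end{equation}

Let $O$ be an open subset of a normed space. A map from $O$ into $E$ is called locally delta-convex (locally d.c.) if, near each point, each of its coordinates is a difference of two Lipschitz convex functions. Such a map $\mu$ is locally Lipschitz, and all its directional derivatives $\mu'(z;h):=\lim_{t\downarrow0}(\mu(z+th)-\mu(z))/t$ exist. The next lemma is a case of the composition theorem of Hartman \cite{Hartman} and of Vesel\'y and Zaj\'i\v cek \cite{VZ}. We recall its short proof.

\begin{lemma}\label{lem:comp}
If $\varphi:O\times\R^n\to E$ and $a:O\to\R^n$ are locally d.c., then so is $p\mapsto\varphi(p,a(p))$.
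\end{lemma}
\begin{proof}
Fix $p_0\in O$. We may assume that $\varphi$ is real-valued, convex, and $L$-Lipschitz near $(p_0,a(p_0))$, and that $a=b-c$ near $p_0$, where $b$ and $c$ have Lipschitz convex coordinates. Put $\Phi(p,s,t):=\varphi(p,s-t)+L\sum_j(s_j+t_j)$. On the product of a small ball around $p_0$ and a small cube around $(b(p_0),c(p_0))$, this function is convex, Lipschitz, and non-decreasing in every $s_j$ and $t_j$. Hence $\Phi(p,b(p),c(p))$ is convex and Lipschitz near $p_0$. It remains to subtract $L\sum_j(b_j(p)+c_j(p))$.
\end{proof}

\section{A Parametric Variational Principle}\label{sec:ekeland}
The principles of Br\o ndsted and Rockafellar \cite{BR} and of Ekeland \cite{Ekeland} replace a given point by a better one at which the slope is small. In this section we show that, in finite dimensions, the new point can be chosen as a locally d.c.\ function of the data.

\begin{definition}
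Let $O$ be a non-empty open convex subset of a normed space and $E$ a finite-dimensional normed space. A continuous convex function $u:O\times E\to\R$ is called admissible if there is $L>0$ such that every function $u_p:=u(p,\cdot)$ is $L$-Lipschitz and bounded below. It is called coercive if there is $c>0$ such that every function $u_p-c\|\cdot\|$ is bounded below.
\end{definition}

Our first lemma provides an almost minimizer near which one coordinate of every subgradient is controlled by the others. That coordinate may depend on the parameter in an arbitrary way. We endow $\R^n$ with the maximum norm, so that subgradients are measured in the norm $\|\zeta\|_1=\sum_j|\zeta_j|$.

\begin{lemma}\label{lem:steiner}
Let $n\ge1$, let $u:O\times\R^n\to\R$ be admissible and coercive with constants $L$ and $c$, and let $0<\tau<c/n$. There is a locally d.c.\ map $\sigma_0:O\to\R^n$ with the following property. For every $p\in O$ there exist $d\ge0$ and $i\in\{1,\dots,n\}$ such that
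\begin{equation}\label{eq:gap}
u_p(\sigma_0(p))-\min u_p\le n\tau d
\end{equation}
and, for all $x\in\R^n$ and $\zeta\in\partial u_p(x)$,
\begin{equation}\label{eq:control}
d\Big(|\zeta_i|-\sum_{j\ne i}|\zeta_j|\Big)\le 2n\tau d+2L\|x-\sigma_0(p)\|.
\end{equation}
If $u$ is Lipschitz on $O\times\R^n$, then $\sigma_0$ is Lipschitz.
\end{lemma}
\begin{proof}
Let $Q:=[-\tau,\tau]^n$, and denote by $\mathbb E$ the mean over $\xi\in Q$ for Lebesgue measure. The conjugate $u_p^*(\xi)=\sup_x(\langle\xi,x\rangle-u_p(x))$ is finite for $\|\xi\|_1<c$, so it is Lipschitz on $Q$. Its gradient $v(\xi):=\nabla u_p^*(\xi)$ exists for almost every $\xi\in Q$, is bounded, and satisfies $\xi\in\partial u_p(v(\xi))$. We define
\[
\sigma_0(p):=\mathbb E\,\nabla u_p^*(\xi).
\]
Let $w_j^{\pm}(p)$ be the mean of $-u_p^*$ over the facet $\xi_j=\pm\tau$ of $Q$. Integration in $\xi_j$ shows that the $j$-th coordinate of $\sigma_0$ is $(w_j^--w_j^+)/(2\tau)$. Now $-u_p^*(\xi)=\inf_x(u(p,x)-\langle\xi,x\rangle)$ is convex in $p$ and bounded above by $u(p,0)$. Thus the functions $w_j^\pm$ are finite, convex, and locally Lipschitz, and $\sigma_0$ is locally d.c. If $u$ is Lipschitz, the same infimum formula shows that the $w_j^\pm$ are Lipschitz.

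Fix $p$, put $x^0:=\sigma_0(p)$ and $d_j:=\mathbb E|v_j(\xi)-x^0_j|$, and choose $i$ such that $d:=d_i$ is the largest of the $d_j$. Let $\bar x$ minimize $u_p$. By the subgradient inequality and $\mathbb E\,\xi=0$,
\begin{equation}\label{eq:mean}
\mathbb E\,u_p(v(\xi))-\min u_p\le\mathbb E\langle\xi,v(\xi)-\bar x\rangle=\mathbb E\langle\xi,v(\xi)-x^0\rangle\le n\tau d.
\end{equation}
Jensen's inequality gives (\ref{eq:gap}).

Now let $\zeta\in\partial u_p(x)$. Since $\|\zeta\|_1\le L$, we have
\begin{align*}
\langle\zeta,v(\xi)-x^0\rangle&\le u_p(v(\xi))-u_p(x)+\langle\zeta,x-x^0\rangle\\
&\le u_p(v(\xi))-\min u_p+L\|x-x^0\|.
\end{align*}
The last expression is non-negative, so it bounds the positive part of the first one. The first one has mean zero, so the mean of its absolute value is twice the mean of its positive part. By (\ref{eq:mean}),
\[
\mathbb E|\langle\zeta,v(\xi)-x^0\rangle|\le 2n\tau d+2L\|x-x^0\|.
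\]
The left-hand side is at least $|\zeta_i|d-\sum_{j\ne i}|\zeta_j|d_j$. As $d_j\le d$, we obtain (\ref{eq:control}).
\end{proof}

\begin{theorem}\label{th:ekeland}
Let $u:O\times E\to\R$ be admissible and let $0<r<s$. There is a locally d.c.\ map $\rho:O\times E\to E$ such that, for all $(p,a)\in O\times E$,
\begin{itemize}
\item[(i)] $u_p(\rho(p,a))+r\|\rho(p,a)-a\|\le u_p(a)$;
\item[(ii)] $|\partial u_p|(\rho(p,a))\le s$.
\end{itemize}
In particular, $\rho(p,a)=a$ whenever $|\partial u_p|(a)<r$. If $u$ is Lipschitz on $O\times E$, then $\rho$ can also be taken Lipschitz.
\end{theorem}
\begin{proof}
The assertion on fixed points follows from (i) and (\ref{eq:slope}). We prove the rest by induction on $n=\dim E$, for all parameter sets $O$ at once. The case $n=0$ is trivial. Let $n\geq 1$ and assume the theorem in dimension $n-1$.

\emph{Step 1. If $u$ is admissible and coercive and $\eta>0$, then there is a locally d.c.\ map $\sigma:O\to E$ such that $|\partial u_p|(\sigma(p))\le\eta$ for all $p$. It is Lipschitz if $u$ is Lipschitz.}

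This claim does not depend on the norm of $E$, so we take $E=\R^n$ with the maximum norm. For $k=1,\dots,n$ put
\[
r_k:=6^{k-n-1}\eta,\qquad H_k:=\{x\in\R^n:x_k=0\}.
\]
The function $((p,a),x)\mapsto u(p,a+x)$ is admissible on $(O\times\R^n)\times H_k$. Let $\rho_k$ be given by the induction hypothesis for this function and the constants $r_k<2r_k$. The map $T_k(p,a):=a+\rho_k((p,a),0)$ is locally d.c.\ and satisfies
\begin{equation}\label{eq:descent}
u_p(T_k(p,a))+r_k\|T_k(p,a)-a\|\le u_p(a).
\end{equation}
Every subgradient of the restriction of $u_p$ to $a+H_k$ extends to a subgradient of $u_p$ \cite[Theorem 23.9]{Rock}. Hence
\begin{equation}\label{eq:partial}
\text{there is }\zeta\in\partial u_p(T_k(p,a))\text{ with }\sum_{j\ne k}|\zeta_j|\le 2r_k.
\end{equation}
Choose $0<\tau<c/n$ such that $2n\tau(1+L/r_1)\le r_1$, and take $\sigma_0$ from Lemma \ref{lem:steiner}. Define
\[
\sigma_k(p):=T_k(p,\sigma_{k-1}(p))\quad(k=1,\dots,n),\qquad\sigma:=\sigma_n.
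\]
By Lemma \ref{lem:comp}, $\sigma$ is locally d.c. If $u$ is Lipschitz, then so are $\sigma_0$, the maps $T_k$, and $\sigma$.

Fix $p$, write $x^k:=\sigma_k(p)$, and take $d$ and $i$ from Lemma \ref{lem:steiner}. Adding the inequalities (\ref{eq:descent}) and using (\ref{eq:gap}), we get
\begin{equation}\label{eq:move}
r_1\|x^k-x^0\|\le u_p(x^0)-u_p(x^k)\le n\tau d\qquad(k=1,\dots,n).
\end{equation}
If $d=0$, then $x^n=x^0$ minimizes $u_p$ and its slope is zero. Suppose $d>0$, and let $\zeta\in\partial u_p(x^i)$ be given by (\ref{eq:partial}) for $k=i$. By (\ref{eq:control}) and (\ref{eq:move}),
\[
|\zeta_i|\le 2r_i+2n\tau(1+L/r_1)\le 3r_i.
\]
Therefore $|\partial u_p|(x^i)\le5r_i$. For $k>i$ we have $r_k>5r_i$, so (\ref{eq:descent}) and (\ref{eq:slope}) force $T_k(p,x^i)=x^i$. Thus $\sigma(p)=x^i$, and the slope there is at most $5r_n<\eta$.

\emph{Step 2.} Let $u$ be admissible, with the original norm on $E$. The function
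\[
\tilde u((p,a),x):=u(p,x)+\tfrac{r+s}{2}\|x-a\|
\]
is admissible and coercive on $(O\times E)\times E$, and it is Lipschitz if $u$ is. Let $\rho$ be the map given by Step 1 for $\tilde u$ and $\eta=(s-r)/2$. By (\ref{eq:slope}), the point $x=\rho(p,a)$ satisfies
\[
u_p(x)+\tfrac{r+s}2\|x-a\|\le u_p(x')+\tfrac{r+s}2\|x'-a\|+\tfrac{s-r}2\|x'-x\|,\quad\forall x'\in E.
\]
The choice $x'=a$ gives (i). The triangle inequality gives $u_p(x)\le u_p(x')+s\|x'-x\|$ for all $x'$, which is (ii).
\end{proof}

\section{Problem Formulation and Selections of the Marginal Map}\label{sec:sel}
We work with the program of \cite{GM2}. Let $X$ and $Z$ be normed spaces, $Z_+\subset Z$ a convex cone with non-empty interior, and $\Omega\subset X$ a convex set. Let $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$ have non-empty values, and suppose that $x\mapsto F(x)+Y_+$ and $x\mapsto G(x)+Z_+$ have convex graphs. For $z\in Z$ we consider
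\[
\Min\ F(x)\quad\text{such that}\quad x\in\Omega,\quad G(x)\cap(z-Z_+)\ne\emptyset.\tag{$P(z)$}
\]
Let $V(z)$ be the image by $F$ of the feasible set, $W(z):=V(z)+Y_+$, and $M(z):=\Min(V(z))$. The graph of $W$ is convex, and $M$ is called the marginal map. The set $ND(P(z))$ of nondominated points of $(P(z))$ consists of the points of $\cl V(z)$ which are nondominated by $V(z)$. It contains $\Pos(\cl V(z))$, which is the union of the sets
\[
N_f(z):=\{y\in\cl V(z):f(y)=\inf f(V(z))\},\qquad f\in\Theta.
\]
If $W(z)$ is closed, then each point of $\cl V(z)$ lies above a point of $V(z)$, and so $ND(P(z))=M(z)$. Thus, when $W$ has closed values, all the selections below are selections of $M$.

The parameters which satisfy the Slater condition form the open convex set $U:=G(\Omega)+\inte Z_+$.

\begin{assumption}\label{as:slater}
From now on, $0\in U$ and $W(0)\ne Y$.
\end{assumption}
The second condition holds whenever $(P(0))$ has a nondominated point. We use the scalarizing function of \cite{GW},
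\[
\gamma(z,y):=\inf\{t\in\R:y+te\in W(z)\},\qquad(z,y)\in Z\times Y.
\]

\begin{lemma}\label{lem:gamma}
The function $\gamma$ is convex. On $U\times Y$ it is finite, locally Lipschitz, and $1$-Lipschitz in $y$, and it satisfies
\[
\gamma(z,y+te)=\gamma(z,y)-t,\qquad y+\gamma(z,y)e\in\cl W(z).
\]
Moreover, $\gamma(z,y)\le0$ if $y\in\cl W(z)$, and $y\in W(z)$ if $\gamma(z,y)<0$.
\end{lemma}
\begin{proof}
Convexity follows from that of $\Graph(W)$. Let $z_1\in G(x_1)+\inte Z_+$ and $y_1\in F(x_1)$. For $z$ near $z_1$ we have $y_1\in V(z)$, and hence $\gamma(z,y)\le\|y-y_1\|$. On the other hand, $\gamma(0,y)\ge0$ for $y\notin W(0)$. So $\gamma$ is finite and locally Lipschitz on $U\times Y$. The inclusion $y'+\|y-y'\|e\in y+Y_+$ gives the Lipschitz constant in $y$. The remaining assertions follow from the definition and continuity.
\end{proof}

The next theorem maps $Y$ into the set of properly efficient points and keeps fixed those whose weight is close to a given one.

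\begin{theorem}\label{th:retraction}
Let $\dim Y<\infty$, and let $f_0\in\Theta$ be bounded below on $V(0)$. Let $0<r<s$ be so small that
\[
\Theta_s:=\{f\in Y^*:f(e)=1,\ \|f-f_0\|\le s\}\subset\Theta.
\]
Then $m(z):=\inf f_0(V(z))$ is finite on $U$, and there is a locally d.c.\ map $\pi:U\times Y\to Y$ such that, for all $(z,a)\in U\times Y$,
\begin{itemize}
\item[(i)] $\pi(z,a)\in N_f(z)$ for some $f\in\Theta_s$;
\item[(ii)] $\pi(z,a)=a$ if $a\in N_f(z)$ for some $f\in\Theta$ with $\|f-f_0\|<r$;
\item[(iii)] $\|\pi(z,a)-a\|\le\|e\|\,|\gamma(z,a)|+\dfrac{1+\|e\|}{r}\big(\gamma(z,a)+f_0(a)-m(z)\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $m(z)=\inf f_0(W(z))$ is convex, less than $+\infty$ on $U$, and finite at $0$. Hence it is finite on $U$. For every $f\in\Theta$, Lemma \ref{lem:gamma} gives
\begin{equation}\label{eq:lower}
\gamma(z,y)+f(y)=f(y+\gamma(z,y)e)\ge\inf f(V(z)),\quad\forall (z,y)\in U\times Y.
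\end{equation}
Thus $u(z,y):=\gamma(z,y)+f_0(y)\ge m(z)$ is admissible on $U\times Y$. Take $\rho$ from Theorem \ref{th:ekeland} and define
\[
\pi(z,a):=\rho(z,a)+\gamma(z,\rho(z,a))\,e.
\]
This map is locally d.c.\ by Lemma \ref{lem:comp}. Fix $(z,a)$, and write $b:=\rho(z,a)$ and $\bar y:=\pi(z,a)$.

(i) Choose $\zeta\in\partial u_z(b)$ with $\|\zeta\|\le s$, and put $f:=f_0-\zeta$. Then
\[
\gamma(z,y)\ge\gamma(z,b)-f(y-b),\quad\forall y\in Y.
\]
Taking $y=b\pm e$, we get $f(e)=1$, so $f\in\Theta_s$. Taking $y\in W(z)$, we get $f(y)\ge f(b)+\gamma(z,b)=f(\bar y)$. Since $\bar y\in\cl W(z)$, we can write $\bar y=\lim_j(v_j+k_j)$ with $v_j\in V(z)$ and $k_j\in Y_+$. As $f(v_j)\ge f(\bar y)$, we have $f(k_j)\to0$. The functional $f$ has a positive minimum on the compact set of unit vectors of $Y_+$, so $k_j\to0$. Hence $\bar y\in\cl V(z)$ and $\bar y\in N_f(z)$.

(ii) Here $\gamma(z,a)\le0$ and $f(a)=\inf f(V(z))$. By (\ref{eq:lower}), $\gamma(z,a)=0$ and $a$ minimizes $\gamma(z,\cdot)+f$. Thus $f_0-f\in\partial u_z(a)$ and $|\partial u_z|(a)<r$. It follows that $b=a$ and $\bar y=a$.

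(iii) Theorem \ref{th:ekeland}(i) gives $r\|b-a\|\le u(z,a)-m(z)$. It suffices to combine this with $|\gamma(z,b)|\le|\gamma(z,a)|+\|b-a\|$.
\end{proof}

\begin{corollary}\label{cor:dense}
Let $\dim Y<\infty$ and $\Pos(\cl V(0))\ne\emptyset$. There are locally d.c.\ maps $\mu_j:U\to Y$, $j\in\mathbb N$, such that $\{\mu_j(z):j\in\mathbb N\}$ is a dense subset of $\Pos(\cl V(z))$ for every $z\in U$. It is a dense subset of $M(z)$ whenever $W(z)$ is closed.
\end{corollary}
\begin{proof}
As in the previous proof, the set of weights which are bounded below on $V(z)$ is the same for all $z\in U$. Cover it by countably many balls $\|f-f_0\|<r$, with $f_0$ and $r$ as in Theorem \ref{th:retraction}. For each ball take the maps $\pi(\cdot,a)$, where $a$ runs through a countable dense subset of $Y$. The first assertion follows from (i), (ii), and the continuity of $\pi$. If $W(z)$ is closed, then $\Pos(\cl V(z))=\Pos(W(z))$ and $M(z)=\Min(W(z))$, so Hartley's theorem gives the second one.
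\end{proof}

The construction also applies to all compact convex sets at once. The result is an analogue of the Steiner point with values in the set of minimal points. In particular, it covers Lipschitz families of compact convex sets whose dependence on the parameter is not convex.

\begin{corollary}\label{cor:selector}
Let $\dim Y<\infty$. There is a map $\Sigma$, defined on the non-empty compact convex subsets of $Y$ and Lipschitz for the Hausdorff distance $d_H$, such that $\Sigma(A)\in\Pos(A)$ for every $A$.
\end{corollary}
\begin{proof}
On $\ell_\infty(\Theta)\times Y$ consider the Lipschitz convex function
\[
\tilde\gamma(p,y):=\sup_{f\in\Theta}\,(p(f)-f(y)).
\]
Fix $f_0\in\Theta$ and $0<r<s$ with $\Theta_s\subset\Theta$. The function $\tilde\gamma(p,y)+f_0(y)\ge p(f_0)$ is admissible and Lipschitz, so Theorem \ref{th:ekeland} provides a Lipschitz map $\rho$ for it. Put $p_A(f):=\min f(A)$. Then $\|p_A-p_{A'}\|\le d_H(A,A')$, and hence
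\[
\Sigma(A):=\rho(p_A,0)+\tilde\gamma(p_A,\rho(p_A,0))\,e
\]
is Lipschitz. By separation, $y\in A+Y_+$ if and only if $f(y)\ge p_A(f)$ for all $f\in\Theta$. Therefore $\tilde\gamma(p_A,y)=\inf\{t:y+te\in A+Y_+\}$. The proof of Theorem \ref{th:retraction}(i), with $A$ in place of $V(z)$, now gives $\Sigma(A)\in\Pos(A)$.
\end{proof}

In Theorem \ref{th:retraction} the weight stays as close to $f_0$ as we wish. The following example shows that it cannot be kept constant.

\begin{example}\label{ex:weights}
Let $Y=\R^2$ and $Z=\R$ have their usual orders, let $\Omega=[-1,1]\times[-\frac12,\frac12]$, and consider the convex function
\[
g(x):=\frac{\max\{x_1,0\}^2}{1+x_2}+\frac{\max\{-x_1,0\}^2}{1-x_2}-5x_1.
\]
Put $F(x)=\{(g(x)+x_2,\,g(x)-x_2)\}$ and $G(x)=\{x_1\}$. The function $g$ is strictly decreasing in $x_1$. For $0<|z|<1$, its only feasible minimizer is $(z,\frac12\operatorname{sign}z)$. So the only point of $V(z)$ which minimizes $y_1+y_2$ satisfies $y_1-y_2=\operatorname{sign}z$, and it has a jump at $z=0$.
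\end{example}

\section{Sensitivity Analysis}\label{sec:sens}
In this section we relate the derivatives of our selections to the Lagrange process. Let $z\in U$ and $y\in ND(P(z))$. Denote by $\mathcal S(z,y)$ the set of pairs $(z^*,y^*)\in Z^*\times Y^*$ which are non-negative on $\Graph(W)-(z,y)$. The Lagrange process of $(P(z))$ at $y$ is
\[
\LL_{z,y}(h):=\{w\in Y:\langle z^*,h\rangle\le\langle y^*,w\rangle,\ \forall(z^*,y^*)\in\mathcal S(z,y)\},\qquad h\in Z.
\]
This is the process of \cite[Definition 5.2]{GM2} for the constraint map $G-z$; in particular, $\LL_{0,y_0}=\LL_{y_0}$. As in \cite[Theorem 5.5]{GM2}, the bipolar theorem gives
\begin{equation}\label{eq:bipolar}
w\in\LL_{z,y}(-h)\iff(h,w)\in\cl\cone(\Graph(W)-(z,y)).
\end{equation}

\begin{definition}
An integral selection is a map $\mu$ from an open neighbourhood $U_0\subset U$ of $0$ into $Y$ such that, for all $z\in U_0$ and $h\in Z$, the derivative $\mu'(z;h)$ exists and
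\[
\mu(z)\in ND(P(z)),\qquad\mu'(z;h)\in\Min\LL_{z,\mu(z)}(-h).
\]
We say that it passes through $y_0$ if $\mu(0)=y_0$.
\end{definition}

\begin{lemma}\label{lem:tangent}
Let $z\in U$, $y\in ND(P(z))$, and $w\in\LL_{z,y}(-h)$. Then
\[
\lim_{t\downarrow0}\frac{\gamma(z+th,y+tw)}{t}\le0.
\]
Consequently, for every $\varepsilon>0$ we have $y+t(w+\varepsilon e)\in W(z+th)$ for all small $t>0$.
\end{lemma}
\begin{proof}
We have $\gamma(z,y)\le0$, and a strict inequality would give a point of $V(z)$ in $y-\inte Y_+$. Hence $\gamma(z,y)=0$, and the limit is the directional derivative of $\gamma$ at $(z,y)$ in the direction $(h,w)$. By Lemma \ref{lem:gamma}, this derivative is a continuous sublinear function of the direction. It is non-positive on $\Graph(W)-(z,y)$, because $\gamma$ is convex and non-positive on $\Graph(W)$. By (\ref{eq:bipolar}), it is non-positive at $(h,w)$. Finally, $\gamma(z+th,y+t(w+\varepsilon e))=\gamma(z+th,y+tw)-t\varepsilon<0$ for small $t>0$.
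\end{proof}

We can now answer the question posed in the introduction.

\begin{theorem}\label{th:main}
Let $\dim Y<\infty$ and $y_0\in ND(P(0))$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $y_0\in\Pos(\cl V(0))$.
\item[(b)] Some integral selection passes through $y_0$.
\item[(c)] Some locally d.c.\ integral selection $\mu$, defined on all of $U$, passes through $y_0$ and satisfies $\mu'(z;h)\in\Pos\LL_{z,\mu(z)}(-h)$ for all $z\in U$ and $h\in Z$.
\end{itemize}
Furthermore, given $h_0\ne0$ and $w_0\in\Pos\LL_{0,y_0}(-h_0)$, there is a selection as in (c) with $\mu'(0;h_0)=w_0$.
\end{theorem}
\begin{proof}
It is clear that (c) implies (b).

Assume (b). The case $z=h=0$ of the definition gives $\LL_{0,y_0}(0)\cap(-Y_+)=\{0\}$. So the closed convex cone $\LL_{0,y_0}(0)$ can be strictly separated from a compact convex base of $-Y_+$. This yields $f\in\Theta$ which is non-negative on $\LL_{0,y_0}(0)$. By (\ref{eq:bipolar}), that cone contains $V(0)-y_0$. Hence $y_0\in N_f(0)$, and (a) holds.

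Assume (a). Choose $f_0\in\Theta$ with $y_0\in N_{f_0}(0)$, and take $\pi$ from Theorem \ref{th:retraction}. Let $a:Z\to Y$ be any continuous affine map with $a(0)=y_0$, and define
\begin{equation}\label{eq:mu}
\mu(z):=\pi(z,a(z)),\qquad z\in U.
\end{equation}
Then $\mu$ is locally d.c., $\mu(0)=y_0$, and $\mu(z)\in ND(P(z))$ for all $z\in U$. Fix $z\in U$ and $h\in Z$, and put $y:=\mu(z)$ and $q_t:=(\mu(z+th)-y)/t$ for small $t>0$. Since $(z+th,\mu(z+th))\in\cl\Graph(W)$, (\ref{eq:bipolar}) shows that $q_t$ belongs to the closed set $\LL_{z,y}(-h)$. Hence so does $\mu'(z;h)$.

Choose $f_t\in\Theta_s$ with $\mu(z+th)\in N_{f_t}(z+th)$. By compactness, there are $t_j\downarrow0$ such that $f_{t_j}$ converges to some $f\in\Theta_s\subset\Theta$. Let $w\in\LL_{z,y}(-h)$ and $\varepsilon>0$. The point $\mu(z+th)$ minimizes $f_t$ over $\cl W(z+th)$, so Lemma \ref{lem:tangent} gives $f_t(q_t)\le f_t(w)+\varepsilon$ for small $t$. Letting $t=t_j\to0$ and then $\varepsilon\to0$, we obtain $f(\mu'(z;h))\le f(w)$. Thus $\mu'(z;h)\in\Pos\LL_{z,y}(-h)$, which proves (c).

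For the last assertion, let $f_0\in\Theta$ attain its minimum over $\LL_{0,y_0}(-h_0)$ at $w_0$. By (\ref{eq:bipolar}), this set contains $w_0+V(0)-y_0$. Hence $y_0\in N_{f_0}(0)$, and we may use this weight in (\ref{eq:mu}). Choose $\ell\in Z^*$ with $\ell(h_0)=1$, and take $a(z):=y_0+\ell(z)w_0$. Put $a_t:=a(th_0)=y_0+tw_0$. Again by (\ref{eq:bipolar}), $V(th_0)\subset y_0+t\LL_{0,y_0}(-h_0)$ for $t>0$, so $m(th_0)\ge f_0(a_t)$. Together with (\ref{eq:lower}), this gives, for small $t>0$,
\[
0\le\gamma(th_0,a_t)+f_0(a_t)-m(th_0)\le\gamma(th_0,a_t).
\]
The last term is therefore non-negative, and it is $o(t)$ by Lemma \ref{lem:tangent}. Theorem \ref{th:retraction}(iii) yields $\mu(th_0)=y_0+tw_0+o(t)$.
\end{proof}

\begin{remark}
For $h\ne0$, the velocities $\mu'(0;h)$ of the selections in (c) form exactly the set $\Pos\LL_{y_0}(-h)$. By Hartley's theorem, they are dense in the right-hand side of (\ref{eq:GM}). The contingent derivative realizes a velocity only along a sequence of parameters. Theorem \ref{th:main} realizes each properly efficient velocity by a locally Lipschitz selection defined on all of $U$. If $\dim Z<\infty$, Alexandrov's theorem shows in addition that these selections have second-order expansions almost everywhere.
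\end{remark}

\begin{remark}
If $Y=\R$ and $Y_+=\R_+$, then $ND(P(z))=\{\inf V(z)\}$, and the only selection is the marginal function. Theorem \ref{th:main} becomes the classical formula $\mu'(z;h)=\max_{\ell}(-\ell(h))$, where $\ell$ runs through the Lagrange multipliers of $(P(z))$.
\end{remark}

The next two examples show the limits of the theorem. In both, $Y=\R^2$ and $Z=\R$ have their usual orders, and $y_0=(0,0)$.

\begin{example}
Delta-convexity cannot be improved to convexity or differentiability. Let $\Omega=[0,1]$, $F(x)=\{(x,-x)\}$, and $G(x)=\{-x\}$. Then $y_0\in\Pos(V(0))$. A selection of $M$ through $y_0$ has the form $(\mu_1,-\mu_1)$, where $\mu_1(0)=0$ and $\mu_1(z)\ge\max\{0,-z\}$. It is not differentiable at $0$. Its two coordinates cannot both be convex near $0$, since $\mu_1$ would then be affine.
\end{example}

\begin{example}
At a minimal point which is not properly efficient, even a Lipschitz selection may fail to exist. Let $\Omega=\{x\in\R^2:x_1\ge x_2^2\}$, $F(x)=\{x\}$, and $G(x)=\{-x_1\}$. For $z\le0$ we have $M(z)=\{(t^2,-t):t\ge\sqrt{-z}\}$. Thus $y_0\in M(0)$, while the distance from $y_0$ to $M(z)$ is at least $\sqrt{-z}$.
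\end{example}

Finally, we show that the assumption $\dim Y<\infty$ cannot be relaxed, whatever the ordering cone. We assume $\Theta\ne\emptyset$, since otherwise there are no properly efficient points. The obstruction is the known one for selectors of convex sets. We use it in the following form (see \cite{PY} and \cite[Chapter 2]{BL}): there are constants $c_n\to\infty$ such that every map which assigns to each non-empty compact convex subset of Euclidean $\R^n$ one of its points has Lipschitz constant at least $c_n$ for $d_H$.

\begin{theorem}\label{th:infinite}
Let $\dim Y=\infty$ and $\Theta\ne\emptyset$. There exist a program satisfying Assumption \ref{as:slater}, with $F$ and $G$ continuous and linear, and a cone $C\subset U$ with the following properties.
\begin{itemize}
\item[(i)] For every $z\in C$, the sets $ND(P(z))$, $M(z)$, and $\Pos(V(z))$ coincide and are non-empty and compact.
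\item[(ii)] There is no $\delta>0$ for which $M$ has a Lipschitz selection on $C\cap\delta B_Z$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $f\in\Theta$. Let $H:=\ker f$, let $S$ be the unit sphere of $H^*$, and let $Z:=\ell_\infty(S)$ with the pointwise order. On $\Omega:=H\times\R_+\subset H\times\R$ define
\[
F(k,t):=\{k+te\},\qquad G(k,t):=\{(\xi(k)-t)_{\xi\in S}\}.
\]
Taking $k=0$ and $t$ large, we see that $U=Z$. For a non-empty compact convex set $A\subset H$, put $z_A(\xi):=\max\xi(A)$. These functions form a cone $C$, and $\|z_A-z_{A'}\|=d_H(A,A')$.

By separation, a point $(k,t)\in\Omega$ is feasible for $(P(z_A))$ if and only if the distance from $k$ to $A$ is at most $t$. Since $e+B_Y\subset Y_+$, it follows that
\[
A\subset V(z_A)\subset A+Y_+.
\]
So $W(z_A)=A+Y_+$ is closed, and $W(0)=Y_+\ne Y$. As $f$ vanishes on $A$, the three sets in (i) are equal to $A$.

Suppose that $\mu$ is a $\Lambda$-Lipschitz selection of $M$ on $C\cap\delta B_Z$. For each $A$ and all large $j\in\mathbb N$, the point $j\mu(z_A/j)$ belongs to the compact set $A$. Its limit along a fixed free ultrafilter on $\mathbb N$ defines a $\Lambda$-Lipschitz selector on all non-empty compact convex subsets of $H$. By Dvoretzky's theorem \cite[Chapter 12]{BL}, for every $n$ the space $H$ contains an $n$-dimensional subspace which is $2$-isomorphic to Euclidean $\R^n$. Hence $c_n\le2\Lambda$ for every $n$, a contradiction.
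\end{proof}

\section{Conclusions}\label{sec:concl}
With finitely many objectives, the sensitivity relation given by the Lagrange process can be integrated through every properly efficient point, and through no other point. The resulting selections are locally differences of convex functions. When the upper images $W(z)$ are closed, countably many of them fill a dense part of every set $M(z)$. In this sense, the regularity of the scalar marginal function extends to set-valued vector programs, although the marginal map itself need not be Lipschitz. Finite dimension of the objective space, which is implicit in the hypotheses of (\ref{eq:GM}), is necessary for this extension.

Two questions remain open. First, the induction in Theorem \ref{th:ekeland} gives constants which grow very quickly with the dimension. For the usual order of Euclidean $\R^n$, can the selector in Corollary \ref{cor:selector} have a Lipschitz constant polynomial in $n$? Second, the program in Theorem \ref{th:infinite} has infinitely many constraints. Do Lipschitz selections through properly efficient points exist when $Z$ is finite-dimensional and $Y$ is a Hilbert space ordered by a cone with a bounded base?

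\end{document}
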